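\documentclass[aps,preprint]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Optimal size of the internal messages for hard spheres in Hamming space near the Gilbert--Varshamov density}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Ramezanpour and Moghimi-Araghi represented $N$ hard spheres in the $n$-dimensional Hamming space on a tree, using internal messages that list the sphere positions, and suggested working with simpler messages. We show that near the Gilbert--Varshamov density their messages are optimal to leading order. Let the diameter satisfy $d/n\to\delta\in(0,1/2)$, let $V_d$ be the volume excluded by one sphere, and assume $e^{-o(n)}\le NV_d/2^n\le o(n)$. Consider any tree representation with nonnegative weights that admits no overlap and reproduces the entropy to leading order. An edge that cuts off $i\le N/2$ spheres must then carry $i\ln V_d-o(nN)$ nats, the cost of listing those spheres. Related bounds hold for sufficiently accurate representations that do admit overlaps, including mixtures of factorized distributions. At every smaller positive rate, the message at the middle cut can be shortened by a constant factor while keeping almost all packings. The lower bounds follow from a container theorem: outside an exceptional set with a short description, two regions at distance $d$ have volume fractions whose product is at most $e^{\eta n}/V_d$, for any fixed $\eta>0$. For small $\eta$ this is exponentially below Harper's isoperimetric bound.
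\end{abstract}

\maketitle

\section{Introduction}\label{S0}
A packing of hard spheres in the binary Hamming space is an error-correcting code. When the diameter is a fixed fraction, less than one half, of the dimension $n$, even the exponential growth rate of the largest packing is unknown. The Gilbert--Varshamov (GV) lower bound \cite{GV} is exponentially smaller than the linear programming upper bounds \cite{MRRW}. Jiang and Vardy improved it by a factor of order $n$ \cite{JV}, and the same factor was recently obtained for linear codes \cite{linear}.

Statistical physics predicts the GV rate, both in liquid theory \cite{PZ} and in the Bethe approximation \cite{RZ}. These calculations do not control the loops of the interaction graph, which is complete. Building on Ref.~\cite{R13}, Ramezanpour and Moghimi-Araghi \cite{RM} removed the loops exactly. They place the spheres on a tree and send along each edge an internal message that lists all the positions on one side. Belief Propagation (BP) is then exact, but it acts on a very large state space. They approximate the BP marginals by mixtures of factorized distributions, and conclude by proposing other tractable marginals or simpler internal messages.

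Here we ask how much simpler the messages can be. One could round the positions, discard most of the packings, or let a message depend on the spheres on both sides of the edge. We show that such devices do help below the GV rate. Near the GV density they give no saving at leading order, as long as overlaps stay forbidden and the leading entropy is kept.

The standard approach to such a question is the rectangle method of communication complexity \cite{KN}, combined here with Harper's isoperimetric theorem \cite{Harper}. The closest earlier result that we know is due to Goswami, Pagh, Silvestri and Sivertsen \cite{GPSS}. They studied data structures that detect every query close to a stored set, and obtained from Harper's theorem a space bound of order $d^2/n$ per point at constant average error. The bound that we prove is of order $d\ln(n/d)$ per sphere and has the exact leading constant. Harper's theorem is sharp, so the gain must come from elsewhere. We show that all large pairs of separated regions are so structured that a typical packing hardly visits them.

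The rest of this section fixes the notation and lists the results. Section~\ref{S1} proves the container theorem for separated regions. Section~\ref{S2} derives the bounds on the messages, and Sec.~\ref{S3} describes what remains open. Appendix~\ref{app1} contains an entropy estimate, and Appendix~\ref{app2} the proof for representations with overlaps.

\subsection{The problem statement}\label{S01}
Let $\Lambda=\{0,1\}^n$, with Hamming distance $D$. Write $\phi(X)=|X|/2^n$ for the volume fraction of $X\subseteq\Lambda$. Spheres centered at $x$ and $y$ overlap if $D(x,y)<d$. A configuration in $\Lambda^N$ with no overlap is a packing. The number of packings is $Z=Z_n(N,d)$, and $\ln Z$ is the entropy. Put
\begin{align}
V=V_d=\sum_{l=0}^{d-1}\binom nl,\qquad v=\frac{V}{2^n}.
\end{align}
Throughout, $d/n\to\delta$ for a fixed $\delta\in(0,1/2)$, all constants may depend on $\delta$, and every statement is for sufficiently large $n$. Thus $\ln V=nH(\delta)+o(n)$, where $H(\delta)=-\delta\ln\delta-(1-\delta)\ln(1-\delta)$. The GV bound guarantees a packing of $1/v$ spheres, and the GV rate is $\ln2-H(\delta)$. Our lower bounds concern the window
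\begin{align}\label{window}
e^{-\epsilon n}\le Nv\le \epsilon n,
\end{align}
where $\epsilon>0$ is a small constant. The recursion of Ref.~\cite{RM} adds one sphere at a time, so it crosses this window on its way to the predicted maximum $Nv=(2\ln2)n$.

Consider any tree factor graph with nonnegative factors, whose variables are the $N$ centers and some auxiliary variables. Cut an edge that separates the centers $A\in\Lambda^i$ from the centers $B\in\Lambda^{N-i}$. Let $h\in\{1,\dots,M\}$ be the joint value of all variables shared across the cut. Summing over the auxiliary variables gives a configuration the weight
\begin{align}\label{rep}
F(A,B)=\sum_{h=1}^M L_h(A)R_h(B),\qquad L_h,R_h\ge0.
\end{align}
We call any function of this form a \emph{representation}, and $\ln M$ its \emph{message size}. It is \emph{overlap-free} if it vanishes on every configuration that is not a packing.

Taking $h$ to be the set of centers in $A$ represents the indicator function of the packings exactly. This is the message of Ref.~\cite{RM}, with the order of the spheres forgotten. Since $(eN/i)^i\le e^N$, in the window (\ref{window}) its size is at most
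\begin{align}\label{list}
\ln\binom{2^n}{i}\le i\ln\frac{e2^n}{i}\le i\ln V+N+\epsilon nN .
\end{align}

\subsection{Summary of the results}\label{S02}
The first three items assume $e^{-o(n)}\le Nv\le o(n)$.
\begin{itemize}
\item An overlap-free representation that keeps a fraction $e^{-o(nN)}$ of the packings has message size at least $\min(i,N-i)\ln V-o(nN)$. This matches Eq.~(\ref{list}), applied to the smaller side (Theorem~\ref{T2}).

\item Suppose that both sides hold a positive fraction of the spheres and that the message is computed from $A$ alone. The size $i\ln V-o(nN)$ is then needed even to bring the residual mutual information between the sides down to $Ne^{-\beta n}$, for any fixed $\beta>0$. Arbitrary messages obey a bound that depends on $\beta$ (Theorem~\ref{T3}).

\item A mixture of factorized distributions needs $e^{\Omega(nN)}$ terms to approximate the hard-sphere distribution within relative entropy $Ne^{-\beta n}$ (Corollary~\ref{C1}).

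\item At every fixed positive rate below the GV rate, some overlap-free representation of the middle cut keeps almost all packings and has a message shorter than the list of positions by a constant factor (Theorem~\ref{T4}).
\end{itemize}

\section{Separated regions in the Hamming space}\label{S1}
Two sets $X,Y\subseteq\Lambda$ are \emph{separated} if $D(x,y)\ge d$ for all $x\in X$ and $y\in Y$. By Harper's theorem \cite{Harper}, such sets satisfy
\begin{align}\label{harper}
\phi(X)\phi(Y)\le\exp\Big(-2n\big[\ln2-H\big(\tfrac{1-\delta}{2}\big)\big]+o(n)\Big),
\end{align}
and two opposite balls attain this bound. We will replace the right side by about $1/V$. At $\delta=0.1$, for example, the exponent changes from $0.010\,n$ to $0.325\,n$.

We also allow a few overlaps. Let $p(X,Y)$ be the fraction of pairs in $X\times Y$ at distance less than $d$. Call the pair $(X,Y)$ \emph{$\eta$-excessive} if
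\begin{align}\label{excess}
\phi(X)\phi(Y)>\frac{e^{\eta n}}{V}
\qquad\text{and}\qquad
p(X,Y)\le e^{-\eta n}\,v\,\max\{\phi(X),\phi(Y)\}.
\end{align}

\begin{theorem}\label{T1}
For every $\eta>0$ there are a constant $0<\gamma<\ln2-H(\delta)$ and, for large $n$, a family $\mathcal C$ of subsets of $\Lambda$ with
\begin{align}\label{family}
\ln|\mathcal C|\le \frac{e^{-\gamma n}}{v},\qquad \phi(C)\le e^{-\gamma n}\quad\text{for all }C\in\mathcal C,
\end{align}
that has the following property. For all $X,Y\subseteq\Lambda$ there is $C\in\mathcal C$ such that $(X\setminus C,Y\setminus C)$ is not $\eta$-excessive. In particular, if $X$ and $Y$ are separated, then
\begin{align}
\phi(X\setminus C)\,\phi(Y\setminus C)\le e^{\eta n}/V.
\end{align}
\end{theorem}

The idea of describing a set by a short list of its points comes from the graph container method \cite{KW}. The usual algorithm needs at least about $1/v$ points, which is as many as a GV packing has. The lists below are exponentially shorter.

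The proof examines the distances from a point $y\in Y$ to the set $X$. Outside the exceptional sets, their normalized generating function is bounded on a certain complex domain and is not small at one interior point. It therefore cannot be small on a boundary arc. On a suitable arc, Parseval's identity shows that this can happen for only a few points $y$.

\subsection{Distance enumerators}\label{S11}
Fix $\eta>0$ and put
\begin{align}
z=\frac{\delta}{1-\delta}<1,\qquad \tau=\frac{z^{-d}(1+z)^n}{V}=e^{o(n)}.
\end{align}
Consider the convex domain
\begin{align}
\mathcal D=\{\zeta\in\mathbb C:\ |\zeta|<\sqrt z,\ \ |1+\zeta|<1+z,\ \ |1-\zeta|<1+z\}.
\end{align}
It contains the disc $|\zeta|<z$. At $\zeta=\sqrt{-z}$ we have $|1\pm\zeta|^2=1+z<(1+z)^2$. Hence $\partial\mathcal D$ contains a short arc $\Gamma$ around this point on which
\begin{align}\label{arc}
|\zeta|^2=z,\qquad |1\pm\zeta|^2\le(1+z)e^{\eta/4}.
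\end{align}
Let $\omega$ be the harmonic measure of $\mathcal D$ seen from $z/2$. The number $\theta=\omega(\Gamma)$ lies in $(0,1)$ and does not depend on $n$.

For a polynomial $P$, subharmonicity gives $\ln|P(z/2)|\le\int\ln|P|\,d\omega$ \cite{Ransford}. Apply Jensen's inequality on $\Gamma$ and on its complement, and use $\theta^{-\theta}(1-\theta)^{\theta-1}\le2$. The result is
\begin{align}\label{twoconst}
|P(z/2)|^2\le2\Big(\int_\Gamma|P|^2d\omega\Big)^{\theta}\Big(\int|P|^2d\omega\Big)^{1-\theta}.
\end{align}
This is a form of the two-constants theorem. Its use for bounding a polynomial from below on an arc is familiar from Ref.~\cite{BE}.

We write $\E_x$ and $\E_y$ for uniform averages over $\Lambda$. For functions $g(y,\zeta)$ that are polynomial in $\zeta$, define two Hilbert norms by
\begin{align}
[g(y)]^2=\frac12\int|g(y,\zeta)|^2d\omega(\zeta)+\frac12|g(y,z)|^2,\qquad \|g\|^2=\E_y[g(y)]^2 .
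\end{align}
Let $\langle\cdot,\cdot\rangle$ be the inner product of the second norm. To each $x\in\Lambda$ attach the function
\begin{align}
\psi_x(y,\zeta)=v^{-1}\zeta^{D(x,y)-d}\,\mathbb I(D(x,y)\ge d).
\end{align}
We have $|\zeta|^2\le z$ on $\overline{\mathcal D}$, and $\E_y\,v^{-1}z^{D(x,y)-d}=\tau$. Therefore
\begin{align}\label{column}
[\psi_x(y)]^2\le \psi_x(y,z)/v,\qquad \|\psi_x\|^2\le\tau/v.
\end{align}

Without the indicator, the operator $f\mapsto\E_x\,v^{-1}\zeta^{D(x,\cdot)-d}f(x)$ is a tensor product. It is diagonal in the Fourier basis, with eigenvalues
\begin{align}\label{eigen}
\zeta^{-d}(1+\zeta)^{n-k}(1-\zeta)^k/V,\qquad 0\le k\le n.
\end{align}
With the indicator, its $L^2$ norm is at most $2\tau$ for every $\zeta\in\overline{\mathcal D}$. Indeed, if $|\zeta|\le z$, the kernel has mean absolute value at most $\tau$. If $|\zeta|\ge z$, the eigenvalues (\ref{eigen}) have modulus at most $\tau$, and the omitted part $D<d$ of the kernel has mean absolute value at most $\tau$. So the map $f\mapsto\E_xf(x)\psi_x$ has norm at most $2\tau$. The same holds for its adjoint, that is,
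\begin{align}\label{bessel}
\E_x|\langle g,\psi_x\rangle|^2\le4\tau^2\|g\|^2\qquad\text{for all }g.
\end{align}

\subsection{The exceptional sets}\label{S12}
Choose $0<\gamma_0<\ln2-H(\delta)$ so small that, with $\kappa=2\sqrt{\gamma_0}$,
\begin{align}\label{gamma}
2\kappa\ln(2/z)+5\gamma_0\le\theta\eta/2.
\end{align}
Put $q=e^{\gamma_0n}$ and $m=\lceil1/(qv)\rceil$. For large $n$ we have $q/2\le1/(mv)\le q$ and $\max\{\tau,4\tau^2\}\le q$. For a list $\mathbf x=(x_1,\dots,x_j)$ with $0\le j\le m$, let $g_{\mathbf x}=\psi_{x_1}+\dots+\psi_{x_j}$, and define
\begin{align}
C_1(\mathbf x)&=\{x:\ |\langle g_{\mathbf x},\psi_x\rangle|>q\|g_{\mathbf x}\|\},\\
C_2(\mathbf x)&=\{y:\ [g_{\mathbf x}(y)]>q\|g_{\mathbf x}\|\},\\
C_3(\mathbf x)&=\{y:\ D(x_l,y)>d+\kappa n\ \text{ for all }l\le j\}.
\end{align}
Let $\mathcal C_0$ consist of those among these sets that have volume fraction at most $1/q$. Then $|\mathcal C_0|\le3\cdot2^{n(m+1)}$. By Markov's inequality and Eq.~(\ref{bessel}), every $C_1(\mathbf x)$ and every $C_2(\mathbf x)$ belongs to $\mathcal C_0$.

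For the third type we claim that
\begin{align}\label{C3}
C_3(\mathbf x)\in\mathcal C_0\quad\text{whenever $j=m$ and $\|g_{\mathbf x}\|\le10qm$.}
\end{align}
Let $u(y)=(mv)^{-1}|\{l:D(x_l,y)=d\}|$. Then $\E_yu=\binom nd/V\ge1/n$. Also $u(y)\le g_{\mathbf x}(y,z)/m$, so $\E_yu^2\le200q^2$. By the Cauchy--Schwarz inequality, $\phi(\{u>0\})\ge1/(200n^2q^2)\ge q^{-3}$. The set $\{u>0\}$ is at distance more than $\kappa n$ from $C_3(\mathbf x)$. By the bounded differences inequality \cite{McD}, two sets at distance at least $\kappa n$ have volume fractions with product at most $e^{-\kappa^2n}=q^{-4}$. This proves the claim.

\subsection{Removing the exceptional sets}\label{S13}
\begin{lemma}\label{L1}
If $(X,Y)$ is $\eta$-excessive, then some member of $\mathcal C_0$ contains at least $1/20$ of $X$ or at least $1/20$ of $Y$.
\end{lemma}

\begin{proof}
Suppose that no member does. Write $p=p(X,Y)$ and $\phi_*=\max\{\phi(X),\phi(Y)\}$.

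\emph{Step 1: a regular distribution on $X$.} For $j=0,\dots,m-1$, choose $x_{j+1}$ uniformly from $X\setminus C_1(x_1,\dots,x_j)$. Let $g_j=\psi_{x_1}+\dots+\psi_{x_j}$. As in the analysis of the perceptron \cite{Nov}, expanding the square gives
\begin{align}
\|g_{j+1}\|^2\le(\|g_j\|+q)^2+\tau/v.
\end{align}
By induction $\|g_j\|\le jq+\sqrt{j\tau/v}$, so $\|g_m\|\le2qm$. Let $\pi$ be the average of the laws of $x_1,\dots,x_m$. It is supported on $X$, and $\pi(x)\le2/|X|$. Define
\begin{align}
\Psi(y,\zeta)=\sum_x\pi(x)\psi_x(y,\zeta),\qquad
\Phi(y,\zeta)=v^{-1}\sum_x\pi(x)\zeta^{D(x,y)-d}.
\end{align}
Since $\Psi$ is the expectation of $g_m/m$, convexity gives $\|\Psi\|\le2q$.

\emph{Step 2: good points of $Y$.} Now let $\mathbf x$ be a list of $m$ independent samples from $\pi$. By Eq.~(\ref{column}),
\begin{align}
\E\|g_{\mathbf x}/m\|^2\le\|\Psi\|^2+\tau/(mv)\le5q^2.
\end{align}
So $\|g_{\mathbf x}\|\le10qm$ with probability at least $19/20$. For $y\in Y$, consider the event
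\begin{align}\label{event}
\|g_{\mathbf x}\|\le10qm\quad\text{and}\quad y\notin C_2(\mathbf x)\cup C_3(\mathbf x).
\end{align}
If $y$ is uniform in $Y$, our assumption and Eq.~(\ref{C3}) show that this event fails with probability at most $3/20$. Hence, for at least $7/10$ of the points $y\in Y$, it has probability at least $1/2$.

Let $p_y=\pi(\{x:D(x,y)<d\})$. Its average over $Y$ is at most $2p$. The average of $\Phi(y,z)$ over $Y$ is at most $2\tau/\phi_*$, because $\E_y\Phi(y,z)=\tau$ and $0\le\Phi(y,z)\le2\tau/\phi(X)$. Two more uses of Markov's inequality give a set $Y'\subseteq Y$ with $|Y'|\ge|Y|/2$ such that, for each $y\in Y'$, the event (\ref{event}) has probability at least $1/2$ and
\begin{align}\label{good}
p_y\le20p,\qquad \Phi(y,z)\le20\tau/\phi_*.
\end{align}

\emph{Step 3: the enumerator at a good point.} Fix $y\in Y'$ and let $\rho=[\Psi(y)]$. By independence and Eq.~(\ref{column}),
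\begin{align}\label{variance}
\E\big[g_{\mathbf x}(y)/m-\Psi(y)\big]^2\le\frac{\Psi(y,z)}{mv}\le\sqrt2\,q\rho .
\end{align}
On the event (\ref{event}) we have $[g_{\mathbf x}(y)]/m\le10q^2$. If $\rho>20q^2$, the left side of Eq.~(\ref{variance}) is therefore at least $\rho^2/8$. This forces $\rho\le12q$, which is impossible. So $\rho\le20q^2$, and
\begin{align}\label{upper}
\int|\Psi(y,\zeta)|^2d\omega\le800q^4.
\end{align}
On the same event, one of the $m$ samples lies within distance $d+\kappa n$ of $y$. The $\pi$-measure of that ball is thus at least $1/(2m)\ge qv/4$. Since $p_y\le20v$, the distances between $d$ and $d+\kappa n$ carry measure at least $v$. The coefficients of $\Psi$ are nonnegative, so
\begin{align}\label{lower}
\Psi(y,z/2)\ge(z/2)^{\kappa n}.
\end{align}
Equations (\ref{twoconst}), (\ref{upper}), (\ref{lower}) and (\ref{gamma}) now give
\begin{align}
\int_\Gamma|\Psi(y,\zeta)|^2d\omega\ge\left(\frac{(z/2)^{2\kappa n}}{1600q^4}\right)^{1/\theta}\ge e^{-\eta n/2}.
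\end{align}
The difference $\Phi-\Psi$ consists of the terms with $D(x,y)<d$. For $\zeta\in\Gamma$, the Cauchy--Schwarz inequality and Eqs.~(\ref{good}) and (\ref{excess}) give
\begin{align}
|\Phi(y,\zeta)-\Psi(y,\zeta)|^2\le \frac{p_y\,\Phi(y,z)}{v}\le400\tau e^{-\eta n}.
\end{align}
Consequently $\int_\Gamma|\Phi(y,\zeta)|^2d\omega\ge\frac14e^{-\eta n/2}$ for every $y\in Y'$.

\emph{Step 4: Parseval's identity.} By Eq.~(\ref{arc}), for $\zeta\in\Gamma$ the eigenvalues (\ref{eigen}) have squared modulus at most $\tau e^{\eta n/4}/V$. The function $\Phi(\cdot,\zeta)$ is the image of $2^n\pi$ under that operator, and $\E_x(2^n\pi(x))^2\le2/\phi(X)$. Hence
\begin{align}
\frac{\phi(Y)}{8}\,e^{-\eta n/2}\le\int_\Gamma\E_y|\Phi(y,\zeta)|^2d\omega\le\frac{2\tau e^{\eta n/4}}{V\phi(X)}.
\end{align}
Thus $\phi(X)\phi(Y)\le16\tau e^{3\eta n/4}/V$. For large $n$ this contradicts Eq.~(\ref{excess}).
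\end{proof}

\begin{proof}[Proof of Theorem~\ref{T1}]
As long as the pair is $\eta$-excessive, remove from both sets the member of $\mathcal C_0$ given by Lemma~\ref{L1}. Each removal multiplies $\phi(X)\phi(Y)$ by at most $19/20$. An excessive pair has $\phi(X)\phi(Y)>2^{-n}$, so there are at most $14n$ removals. Let $\mathcal C$ consist of all unions of at most $14n$ members of $\mathcal C_0$. Then $\ln|\mathcal C|=O(n^2m)$ and $\phi(C)\le14n/q$. This gives Eq.~(\ref{family}) with $\gamma=\gamma_0/2$.
\end{proof}

\section{The size of the internal messages}\label{S2}

\subsection{Representations without overlaps}\label{S21}
We first check that a typical packing hardly meets the exceptional sets. Apply Theorem~\ref{T1} with a parameter $\alpha\in(0,1)$ in place of $\eta$, obtaining $\gamma$ and $\mathcal C$. Call a configuration \emph{spread} if no union of at most $n^3$ members of $\mathcal C$ contains more than $\alpha N$ of its centers. If $Nv\ge e^{-\gamma n/2}$, there are at most $e^N$ such unions. The fraction of $\Lambda^N$ that is not spread is then at most
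\begin{align}\label{spread}
e^N\,2^N\,(n^3e^{-\gamma n})^{\alpha N}\le e^{-\alpha\gamma nN/2}.
\end{align}
Appendix~\ref{app1} shows that, for small $\epsilon$, every $N$ in the window (\ref{window}) satisfies
\begin{align}\label{entropy}
Z\ge2^{nN}e^{-18\epsilon nN}.
\end{align}
From now on $\epsilon$ is small enough for this, and $\epsilon\le\alpha\gamma/40$. The right side of Eq.~(\ref{spread}) is then at most $e^{-20\epsilon nN}$, so almost all packings are spread.

\begin{theorem}\label{T2}
For every $\eta>0$ there is $\epsilon>0$ such that the following holds for large $n$, for $N$ in the window (\ref{window}), and for $i\le N/2$. If an overlap-free representation is positive on at least $e^{-\epsilon nN}Z$ packings, then
\begin{align}
\ln M\ge i\ln V-\eta nN .
\end{align}
The list of positions gives an exact representation with $\ln M\le i\ln V+\eta nN$.
\end{theorem}

\begin{proof}
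The upper bound is Eq.~(\ref{list}). For the lower bound assume $\eta<1$ and take $\alpha=\eta/4$. Since $\ln V\le n$, we may assume $i>\alpha N$.

Fix a nonzero term $L_hR_h$. Let $X$ be the set of all centers that occur in some $A$ with $L_h(A)>0$, and define $Y$ from $R_h$ in the same way. All terms are nonnegative and $F$ is overlap-free, so $X$ and $Y$ are separated. Theorem~\ref{T1} gives $C\in\mathcal C$ with $\phi(X\setminus C)\phi(Y\setminus C)\le e^{\alpha n}/V$.

Let $k=\lceil i-\alpha N\rceil$. A spread configuration with $L_h(A)R_h(B)>0$ has at least $k$ centers of $A$ in $X\setminus C$, and at least $k$ centers of $B$ in $Y\setminus C$. Such configurations make up a fraction of $\Lambda^N$ that is at most
\begin{align}
2^N(e^{\alpha n}/V)^k\le e^{3\alpha nN}V^{-i}.
\end{align}
Summing over $h$ and using Eqs.~(\ref{spread}) and (\ref{entropy}), we find
\begin{align}
e^{-19\epsilon nN}\le e^{-20\epsilon nN}+Me^{3\alpha nN}V^{-i}.
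\end{align}
Hence $\ln M\ge i\ln V-4\alpha nN$.
\end{proof}

For a chain, the only saving at leading order is therefore to send the lists from both ends toward the middle. Theorem~\ref{T2} also shows that the power of $V$ in Theorem~\ref{T1} is optimal, since a larger power would contradict Eq.~(\ref{list}).

\subsection{Representations with overlaps}\label{S22}
Let $(A,B)$ have the uniform distribution $P$ on packings, and let $h$ be a random variable with $M$ values, jointly distributed with $(A,B)$. BP treats the two sides as independent given $h$. The error of this assumption, measured in relative entropy, is the conditional mutual information $I(A;B|h)$. The case of zero error is the setting of Wyner's common information \cite{Wyner}.

\begin{theorem}\label{T3}
For all $\eta,\beta>0$ there is $\epsilon>0$ such that the following holds for large $n$, for $N$ in the window (\ref{window}), and for $\eta N\le i\le(1-\eta)N$. Suppose that $I(A;B|h)\le Ne^{-\beta n}$. Then
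\begin{align}\label{twosided}
\ln M\ge\min\{i\ln V,\ (N-i)\ln V,\ \beta nN\}-\eta nN.
\end{align}
If in addition $h$ is a function of $A$, possibly randomized, then
\begin{align}\label{onesided}
\ln M\ge i\ln V-\eta nN.
\end{align}
\end{theorem}

The proof is in Appendix~\ref{app2}. With no message at all, Eq.~(\ref{entropy}) gives $I(A;B)\le18\epsilon nN$. For messages computed from one side, as in Ref.~\cite{RM}, improving this bound by any fixed exponential factor already costs as much as the exact representation.

For arbitrary messages, Eq.~(\ref{twosided}) is sharp at the middle cut once $\beta\ge H(\delta)/2$. If $\delta\le0.17$, then $\frac32H(\delta)<\ln2$, and the error allowed at $\beta=H(\delta)/2$ is still exponentially large in $n$.

\subsection{Factorized marginals and filters}\label{S23}
Motivated by de Finetti's theorem, Ref.~\cite{RM} approximates the BP marginals by mixtures of factorized distributions, symmetrized over the spheres. The next bound allows arbitrary factors.

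\begin{corollary}\label{C1}
For all $\eta,\beta>0$ there is $\epsilon>0$ such that the following holds for large $n$ and for $N$ in the window (\ref{window}). Let $Q$ be a mixture of $K$ product distributions on $\Lambda^N$, each of which may be symmetrized over some or all of the spheres. If the relative entropy satisfies $\mathrm{KL}(P\|Q)\le Ne^{-\beta n}$, then
\begin{align}
\ln K\ge\big(\min\{\beta,H(\delta)/2\}-\eta\big)nN .
\end{align}
\end{corollary}

\begin{proof}
Take $i=\lfloor N/2\rfloor$. Split each symmetrized term according to which of its factors are assigned to $A$. This writes $Q$ in the form (\ref{rep}) with $M\le2^NK$. Given $(A,B)$, draw $h$ with probability $L_h(A)R_h(B)/Q(A,B)$. Adjoining $h$ in this way to both $P$ and $Q$ leaves their relative entropy unchanged. Under $Q$ the sides are independent given $h$, so the chain rule gives $I(A;B|h)\le\mathrm{KL}(P\|Q)$. Now apply Eq.~(\ref{twosided}) with a smaller $\eta$.
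\end{proof}

The method also applies to the distance-sensitive filters of Ref.~\cite{GPSS}. By a \emph{filter} we mean a map from sets of $N$ points to $M$ memory states, where each state $h$ answers ``far'' on a set $Y_h$ of queries. We require that $Y_h$ be separated from the stored set and that $\phi(Y_h)\ge1/4$.

\begin{corollary}\label{C2}
For every $\eta>0$ there is $\epsilon>0$ such that, for large $n$ and $e^{-\epsilon n}\le Nv\le1/2$, the least possible value of $\ln M$ for a filter is within $\eta nN$ of $N\ln V$.
\end{corollary}

\begin{proof}
Storing the set gives the upper bound, by Eq.~(\ref{list}) with $i=N$. For the lower bound, let $X_h$ be the set of points separated from $Y_h$, and apply Theorem~\ref{T1} with $\alpha=\eta/4$. Since $\phi(Y_h\setminus C)\ge1/8$, we get $\phi(X_h\setminus C)\le8e^{\alpha n}/V$. The spread packings stored in state $h$ therefore make up at most a fraction $e^{3\alpha nN}V^{-N}$ of $\Lambda^N$. Conclude as in Theorem~\ref{T2}.
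\end{proof}

\subsection{Below the Gilbert--Varshamov rate}\label{S24}
Fix $0<R<\ln2-H(\delta)$, and define $\delta_R\in(\delta,1/2)$ by $H(\delta_R)=\ln2-R$. Let $N=\lfloor e^{Rn}\rfloor$ and $i=\lfloor N/2\rfloor$. Listing the centers of $A$ now costs $in[H(\delta_R)+o(1)]$. Most spheres have room around them, so their positions can be rounded.

\begin{theorem}\label{T4}
For these $N$ and $i$ and every $\eta>0$, there is a representation that equals one on a fraction $1-o(1)$ of the packings, equals zero on all other configurations, and has
\begin{align}
\ln M\le in\,\big[H(\delta_R)-H(\delta_R-\delta)+\eta\big].
\end{align}
\end{theorem}

\begin{proof}
Let $r=\lfloor(\delta_R-\delta-\xi)n\rfloor$ for a small $\xi>0$. A random choice of $\lceil n2^n/\binom nr\rceil$ points gives, with positive probability, a set $G$ that comes within distance $r$ of every point. Fix such a set, and a map $c:\Lambda\to G$ with $D(x,c(x))\le r$.

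Call a center $x$ of $A$ \emph{crowded} if some center of $B$ is at distance less than $d+r$ from $c(x)$. In a uniform packing, each center is uniform on a set of volume fraction at least $1-Nv\ge1/2$, given all the others. So a given center of $A$ is crowded with probability at most $2NV_{d+r}/2^n$, which is exponentially small. By Markov's inequality, a fraction $1-o(1)$ of the packings have at most $i/n$ crowded centers. These are the packings that we keep.

The message is $h=(W,G')$, where $W$ is the set of crowded centers and $G'$ is the image under $c$ of the other centers of $A$. Let $L_h(A)$ indicate that $A$ is a packing that contains $W$ and whose other centers have image $G'$. Let $R_h(B)$ indicate that $B$ is a packing that is separated from $W$, is at distance at least $d+r$ from $G'$, and is at distance less than $d+r$ from $c(x)$ for each $x\in W$. If $L_h(A)R_h(B)=1$, then $(A,B)$ is a packing, by the triangle inequality, and $h$ is its message. So the sum over the messages of the kept packings is the indicator function of those packings.

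The number of messages is at most $(e|G|/i)^i(2^n+1)^{i/n}$. Its logarithm is $in[H(\delta_R)-H(\delta_R-\delta-\xi)+o(1)]$. Take $\xi$ small.
\end{proof}

By strict concavity, $H(\delta_R)-H(\delta_R-\delta)<H(\delta)<H(\delta_R)$. For small $\eta$, this message is thus shorter by a constant factor than both the list and $i\ln V$. In particular, the lower bound of Theorem~\ref{T2} fails at every fixed positive rate below the GV rate.

\section{Conclusion}\label{S3}
We determined, to leading order, the message size needed by overlap-free tree representations of hard spheres near the GV density. The list of positions used in Ref.~\cite{RM} is optimal there, even if only the leading entropy is to be kept. At lower rates the list can be compressed, so the GV rate is the first rate at which it is optimal. The lower bound holds because, apart from sets with short descriptions, separated regions satisfy a much stronger inequality than the isoperimetric one.

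Several questions are left open. The window (\ref{window}) does not reach the Bethe value $Nv=(2\ln2)n$, and our results do not decide whether the GV rate is the maximum packing rate. Representations with signed weights are not covered. We do not know whether the term $\beta nN$ in Eq.~(\ref{twosided}) can be dropped, or whether the construction of Theorem~\ref{T4} is optimal.

\appendix

\section{The entropy near the Gilbert--Varshamov density}\label{app1}
We prove Eq.~(\ref{entropy}). The argument combines the local sparsity used in Ref.~\cite{JV} with the method of counting by random sparsification in Ref.~\cite{CM}. We use Shearer's theorem \cite{Shearer}: a triangle-free graph with $k$ vertices and average degree at most $a\ge1$ has an independent set of size at least $k(\ln a-1)/a$.

Join two distinct points of $\Lambda$ if they are at distance less than $d$. For $0<s\le1$, the number of triangles through the origin is at most
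\begin{align}
\sum_{x,y}z^{D(0,x)+D(0,y)-2d}\,s^{D(x,y)-d}=z^{-2d}s^{-d}(1+z^2+2zs)^n.
\end{align}
At $s=1$ this equals $\tau^2V^2$. The logarithmic derivative of $s^{-\delta}(1+z^2+2zs)$ at $s=1$ is $\delta(1-2\delta)>0$. Taking $s$ slightly below one shows that each point lies in at most $e^{-c_0n}V^2$ triangles, for some $c_0>0$.

Let $\epsilon$ satisfy $32\epsilon<c_0$ and $16\epsilon<H(\delta)$, and put $\Delta=e^{16\epsilon n}$. Keep each point independently with probability $\Delta/V$. The expected number of points kept is $k=\Delta/v$. The expected number of edges is at most $k\Delta/2$, and that of triangles is at most $k\Delta^2e^{-c_0n}=o(k)$. So with probability at least $1/2$ there are at least $3k/4$ points, at most $2k\Delta$ edges, and at most $k/4$ triangles.

In that case delete one point from each triangle. What remains is triangle-free, has at least $k/2$ points, and has average degree at most $8\Delta$. By Shearer's theorem it contains an independent set of size at least $(\ln\Delta)/(16v)=\epsilon n/v\ge N$. The expected number of unordered packings of $N$ spheres in the sample is therefore at least $1/2$:
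\begin{align}
\frac{Z}{N!}\Big(\frac{\Delta}{V}\Big)^N\ge\frac12 .
\end{align}
Hence $Z\ge\frac12\,2^{nN}\big(Nv/(e\Delta)\big)^N\ge2^{nN}e^{-18\epsilon nN}$.

\section{The bound for representations with overlaps}\label{app2}
We prove Theorem~\ref{T3}. Let $\alpha\le\min\{\eta/4,\beta/12\}$ be small in terms of $\eta$ and $\beta$. Take $\gamma$, $\mathcal C$ and $\epsilon$ as in Sec.~\ref{S21}. We write $\mathsf H$ for Shannon entropy.

\emph{Reduction to two spheres.} Relabel the spheres within each side by independent uniform permutations. This preserves $P$ and does not increase $I(A;B|h)$. It also preserves independence of $h$ and $B$ given $A$, when that holds. So we may assume that, given $h$, the law of $A=(a_1,\dots,a_i)$ and $B=(b_1,\dots,b_{N-i})$ is invariant under permutations of either side.

We use the pinning argument of Ref.~\cite{pinning}. By the chain rule,
\begin{align}
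I(A;B|h)=\sum_{j,l}I(a_j;b_l\,|\,h,a_{<j},b_{<l}).
\end{align}
So there are $j_0,l_0\le\lceil\alpha N\rceil$ such that $a=a_{j_0}$, $b=b_{l_0}$ and $U=(h,a_{<j_0},b_{<l_0})$ satisfy
\begin{align}
I(a;b|U)\le\frac{Ne^{-\beta n}}{(\alpha N)^2}\le\alpha^{-2}e^{-(\beta-\epsilon)n}v .
\end{align}
On each side at least $\eta N/2$ centers are not revealed by $U$, and they are exchangeable given $U$.

Let $f_A(x)=2^n\Pr(a=x|U)$ and $f_B(y)=2^n\Pr(b=y|U)$. Let $p_U$ be the probability that independent samples from these two laws overlap. Since $a$ and $b$ never overlap, $I(a;b|U)\ge-\E\ln(1-p_U)\ge\E\,p_U$. Thus, with probability $1-o(1)$,
\begin{align}\label{pU}
p_U\le e^{-(\beta-\alpha)n}v .
\end{align}

Put $s=\lceil\ln f_A(a)\rceil$ and $t=\lceil\ln f_B(b)\rceil$, with positive parts $s_+$ and $t_+$. We have $s\le n$ and $\Pr(s\le-r)\le e^{-r}$ for $r\ge0$. It follows that
\begin{align}\label{splus}
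n\ln2-\mathsf H(a|U)=\E\ln f_A(a)\ge\E\,s_+-2,
\end{align}
and the same statements hold for $b$ and $t$. By subadditivity and exchangeability,
\begin{align}
\mathsf H(A,B|h)\le2\alpha nN\ln2+i\,\mathsf H(a|U)+(N-i)\,\mathsf H(b|U).
\end{align}
Since $\ln M\ge\ln Z-\mathsf H(A,B|h)$, Eq.~(\ref{entropy}) gives
\begin{align}\label{info}
\ln M\ge\E\big(i\,s_++(N-i)\,t_+\big)-3\alpha nN .
\end{align}

\emph{Use of the container theorem.} Fix $U$. For integers $|j|,|l|\le n$, let $X_j=\{x:\lceil\ln f_A(x)\rceil=j\}$ and $Y_l=\{y:\lceil\ln f_B(y)\rceil=l\}$. Let $C_{jl}\in\mathcal C$ be the set given by Theorem~\ref{T1} for $(X_j,Y_l)$. Let $C$ be the union of these $(2n+1)^2\le n^3$ sets, which depends only on $U$. Almost all packings are spread, so exchangeability gives
\begin{align}\label{inC}
\Pr(a\in C)+\Pr(b\in C)\le4\alpha/\eta+o(1).
\end{align}

Call a pair $(j,l)$ \emph{low} if
\begin{align}
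j+l\le\ln V-3\alpha n\qquad\text{and}\qquad\min\{j,l\}\le(\beta-6\alpha)n.
\end{align}
Suppose that Eq.~(\ref{pU}) holds and that $(j,l)$ is low, with $|j|,|l|\le n$. Put $X'=X_j\setminus C_{jl}$ and $Y'=Y_l\setminus C_{jl}$. We claim that $\Pr(a\in X'|U)\le e^{-\alpha n}$ or $\Pr(b\in Y'|U)\le e^{-\alpha n}$.

Otherwise $\phi(X')>e^{-j-\alpha n}$ and $\phi(Y')>e^{-l-\alpha n}$, so $\phi(X')\phi(Y')>e^{\alpha n}/V$. Moreover $p_U\ge e^{j+l-2}\phi(X')\phi(Y')\,p(X',Y')$, which yields
\begin{align}
p(X',Y')\le e^{2-(\beta-3\alpha)n}v\le e^{-\alpha n}\,v\,\max\{\phi(X'),\phi(Y')\}.
\end{align}
So $(X',Y')$ would be $\alpha$-excessive, contrary to the choice of $C_{jl}$. This proves the claim. A union bound over $(j,l)$, together with Eq.~(\ref{inC}) and the tail bounds for $s$ and $t$, gives
\begin{align}\label{low}
\Pr\big((s,t)\text{ is low}\big)\le4\alpha/\eta+o(1).
\end{align}

If $(s,t)$ is not low, then $i\,s_++(N-i)\,t_+$ is at least the minimum in Eq.~(\ref{twosided}), less $6\alpha nN$. That minimum is at most $nN$. Equations (\ref{info}) and (\ref{low}) therefore give Eq.~(\ref{twosided}) with an error of at most $(9\alpha+4\alpha/\eta+o(1))nN$. This is less than $\eta nN$ for small $\alpha$.

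\emph{Messages computed from one side.} If $h$ and $B$ are independent given $A$, then for all $l\ge l_0$,
\begin{align}
\mathsf H(b|U)\ge\mathsf H(b_{l_0}|A,b_{<l_0})\ge\mathsf H(b_l|A,b_{<l}).
\end{align}
There are at least $\eta N/2$ such indices $l$. The chain rule for $\ln Z=\mathsf H(A,B)$ and Eq.~(\ref{entropy}) give $n\ln2-\mathsf H(b|U)\le36\epsilon n/\eta$. By Eq.~(\ref{splus}) for $t$, we get $\E\,t_+\le\alpha n/\eta$, and so $\Pr(t>\beta n/2)\le2\alpha/(\eta\beta)$.

If $t\le\beta n/2$ and $(s,t)$ is not low, then $s\ge\ln V-3\alpha n-t_+$. Hence
\begin{align}
\E\,s_+\ge\ln V-\Big(3\alpha+\frac{5\alpha}{\eta}+\frac{2\alpha}{\eta\beta}+o(1)\Big)n .
\end{align}
Inserting this in Eq.~(\ref{info}) proves Eq.~(\ref{onesided}) for small $\alpha$.

\end{document}
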